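# The Price of Singular-Value Thresholding in Dropout Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix factorization with dropout selects its own rank: independent masks induce a squared nuclear norm, which removes small singular values and shrinks the others. We determine how much of this shrinkage can be avoided by changing the law of the mask. Suppose that singular values below $\tau\sigma_1$ must be set exactly to zero. Independent dropout then attenuates a rank-$k$ matrix with flat spectrum by a factor $1+(k-1)\tau$, relative to a rank-one matrix. We prove that the factor is at least $1+\max\{\tau,(k-1)\tau^2\}$ for every mask, whatever its size and correlations, and we construct binary masks that bring it down to $1+\tau+(k-2)\tau^2+\varepsilon$. If thresholding is required only for nearly rank-one data, the lower bound is sharp for all $k$ and $\tau$. We also prove that, in a class containing all independent and all exchangeable masks, the regularizer, the shrinkage and the retain probability of Cavazza et al. are each exactly optimal.

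## 1 INTRODUCTION

A method that extracts a linear subspace from noisy data has two jobs. It must discard the weak directions, and it must preserve the strong ones. Regularizers that do the first job often interfere with the second.

Dropout [4] is one such regularizer. Given $X\in\mathbb R^{m\times n}$, with $m\ge n\ge2$, Cavazza et al. [1] study the problem
$$\min_{U\in\mathbb R^{m\times d},\,V\in\mathbb R^{n\times d}}\ \mathbb E\,\big\|X-\tfrac1\theta U\,\mathrm{diag}(r)V^\top\big\|_F^2, \tag{1}$$
where the entries of $r$ are independent Bernoulli$(\theta)$ variables. They tie the retain probability to the size of the factors through
$$\theta(d)=\frac{p}{d-(d-1)p},\qquad 0<p<1, \tag{2}$$
and show that the optimal product $A=UV^\top$ solves
$$\min_A\ \|X-A\|_F^2+\tfrac{1-p}{p}\|A\|_\star^2 . \tag{3}$$

The solution of (3) removes every singular value that is at most $\tau\sigma_1(X)$, where $\tau=1-p$. However, if $X$ has $k$ equal nonzero singular values, the solution is $pX/(1+(k-1)\tau)$. About half of a noiseless signal is lost once its rank reaches $1/\tau$.

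This loss might be caused by the independence of the mask, by the schedule (2), or by dropout itself. To find out, we allow the mask to have an arbitrary law. We write $1+s_k$ for the attenuation at rank $k$ relative to rank one, so that (3) has $s_k=(k-1)\tau$. Our contributions are as follows.

1. We prove that every mask that thresholds at level $\tau$ has $s_k\ge\max\{\tau,(k-1)\tau^2\}$. At rank two, therefore, no mask improves on (3).

2. We show that (2) and (3) are extremal among *cooperative* masks, which include independent, exchangeable, block and nested dropout. For a given threshold and rank-one response, the squared nuclear norm is the smallest possible regularizer and $\theta(d)$ is the largest possible retain probability.

3. We give an explicit non-cooperative mask that escapes both restrictions. When $(n-1)\tau\le1$, it thresholds nearly rank-one data at a retain probability of at least $\frac{1-\tau}{1+\tau}$, however large $d$ is, and its $s_k$ tends to $\tau$.

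4. For all $n$ and $\tau$, we construct binary masks that threshold every matrix and have $s_k\le\tau+(k-2)\tau^2+\varepsilon$. The rank at which half of the signal is lost can thus be raised from order $1/\tau$ to order $1/\tau^2$, and no further.

**Paper outline.** Section 2 discusses earlier work. Sections 3 and 4 contain the lower bounds, and Section 5 the constructions. Section 6 compares them numerically and Section 7 concludes. The theorems are proved in the Supplementary Material that follows the references.

## 2 RELATED WORK

The link between dropout and (3) is due to Cavazza et al. [1]. Mianjy et al. [2] establish it at a fixed size $d$ by equalizing the columns, and Mianjy and Arora [5] treat deep linear networks.

The closest work on dependent masks is by Pal et al. [3]. They express the objective of an arbitrary mask through its covariance, and solve the case of DropBlock, which induces a spectral $k$-support norm. Rippel et al. [6] relate nested dropout to PCA, and Liu [7] treats independent masks with unequal rates. Khalfaoui et al. [9] propose correlated Gaussian multiplicative noise. LeJeune et al. [8] obtain nonconvex penalties by adapting the dropout rates to the weights, whereas our laws are fixed in advance.

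The bias of soft thresholding is a classical concern, and hard thresholding or nonconvex penalties can remove it [10, 11]. The obstruction that we find is therefore a property of dropout. We are not aware of an earlier lower bound on shrinkage that covers all mask laws.

We borrow three ideas. Bounding a quadratic cost by forms that vanish on rank-one matrices is the principle of the translation method [12]. One term of our Gaussian construction is the covariance of nested dropout [6]. Our binary constructions use the nuclear norm mechanism of [1, 2] inside groups of columns.

## 3 DROPOUT WITH AN ARBITRARY MASK

A *scheme* is a random vector $\xi\in\mathbb R^d$ with finite second moments whose mean has no zero entry. Put $\mu=\mathbb E\xi$ and $K=\mathbb E\xi\xi^\top$. We consider
$$\min_{U,V}\ \mathbb E\|X-F\|_F^2,\qquad F=U\,\mathrm{diag}(\xi)V^\top=\sum_{i=1}^d\xi_iM_i,\qquad M_i=u_iv_i^\top . \tag{4}$$
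A *solution* is the matrix $A=\mathbb EF$ at a global minimizer. A *binary mask* is a scheme $\xi_i=r_i/\theta_i$ with $r\in\{0,1\}^d$ and $\theta_i=\mathbb Er_i$, in which case $A=UV^\top$. Multiplying the $\xi_i$ by nonzero constants only reparametrizes (4).

The loss equals $\|X-A\|_F^2+\mathbb E\|F-A\|_F^2$, so the scheme induces the regularizer
$$\Theta(A)=\inf\{\mathbb E\|F-A\|_F^2:\ \mathbb EF=A\}.$$

**Definition 1.** Let $0<\tau<1$. A scheme is *$\tau$-thresholding* if every $X$ has a solution, and all its solutions have rank at most
$$\rho_\tau(X)=\#\{i:\sigma_i(X)>\tau\sigma_1(X)\}.$$
It is *weakly $\tau$-thresholding* if every $X$ with $\sigma_2(X)\le\tau\sigma_1(X)$ has some solution of rank at most one.

Our lower bounds assume only the weak property. To measure shrinkage, let $I_k$ be the $m\times n$ matrix whose first $k$ diagonal entries are one and whose other entries are zero. Define the *gain* and the *shrinkage* at rank $k$ by
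$$g_k=1-\frac1k\inf_{U,V}\mathbb E\|I_k-F\|_F^2,\qquad s_k=\frac{g_1}{g_k}-1 .$$

At a minimizer, optimality under rescaling of $F$ gives $\mathbb E\|F\|_F^2=\langle X,A\rangle$. Hence, for any $X$ with $k$ equal nonzero singular values, every solution satisfies $\langle X,A\rangle=g_k\|X\|_F^2$. The gain is thus the fraction of the signal that survives. Since $s_k$ compares two gains, a fixed rescaling at test time cannot reduce it.

**Remark 1.** For independent Bernoulli$(\theta)$ masks with $d\ge n$, it is known that $\Theta(A)=\frac{1-\theta}{\theta d}\|A\|_\star^2$ [2, Section 3]. With (2), the coefficient is $\gamma=\frac{1-p}p$. The solution soft-thresholds the singular values at $t=\gamma\|A\|_\star$ [1, Theorem 4]. Since $t\ge\gamma(\sigma_1-t)$, we have $t\ge(1-p)\sigma_1$. Also $g_k=1/(1+\gamma k)$. So the scheme of [1] is $\tau$-thresholding, with
$$\tau=1-p,\qquad g_1=p,\qquad s_k=(k-1)\tau .$$

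Our first result holds for every size and every law.

**Theorem 1.** *Every weakly $\tau$-thresholding scheme satisfies*
$$\|A\|_F^2+\Theta(A)\ \ge\ \frac{\|A\|_F^2+2\tau\,\sigma_1(A)\sigma_2(A)}{g_1} \tag{5}$$
*for all $A$, and*
$$s_k\ \ge\ \max\{\tau,\ (k-1)\tau^2\},\qquad 2\le k\le n. \tag{6}$$

The scheme of [1] turns (5) into an equality on all matrices of rank at most two, and it attains (6) at $k=2$.

The two terms of (6) have different origins. The quadratic term comes from comparing optimal values on different data. The linear term comes from the second-order optimality condition at a rank-one solution. Because every $2\times2$ minor of every $M_i$ vanishes, this local condition constrains all factorizations.

## 4 EXTREMALITY OF THE SQUARED NUCLEAR NORM

On rank-one data, (4) amounts to fitting the constant $1$ by a combination $\sum_ih_i\xi_i$. The normal equations are $Kh=\mu$, and column $i$ contributes $h_i\mu_i$ to the mean of the fit.

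**Definition 2.** A scheme is *cooperative* if $Kh=\mu$ has a solution with $h_i\mu_i\ge0$ for all $i$.

The usual forms of dropout are cooperative.

- For independent entries, $h_i$ is a positive multiple of $\mu_i/\mathrm{Var}\,\xi_i$. If some $\xi_i$ is constant, take $h=e_i/\mu_i$ instead.
- If the law is invariant under a transitive permutation group, averaging a solution over the group gives $h_i\mu_i=g_1/d$. This covers exchangeable masks and DropBlock.
- If exactly $\ell$ columns are always retained, take $h_i=\theta_i/\ell$.
- For nested dropout, take $h=\theta_1e_1$.

**Theorem 2.** *Let a scheme be cooperative and weakly $\tau$-thresholding. Then*
$$\|A\|_F^2+\Theta(A)\ \ge\ \frac{(1-\tau)\|A\|_F^2+\tau\|A\|_\star^2}{g_1}\quad\text{for all }A, \tag{7}$$
*and $s_k\ge(k-1)\tau$ for all $k\le n$. If the scheme is a binary mask, then also*
$$\frac1d\sum_{i=1}^d\theta_i\ \le\ \frac{g_1}{1+(d-1)\tau}. \tag{8}$$

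Set $g_1=p$ and $\tau=1-p$. Then (7) reads $\Theta\ge\frac{1-p}p\|\cdot\|_\star^2$, and the right side of (8) is exactly $\theta(d)$. The scheme of [1] therefore attains all three bounds at once.

Cavazza et al. chose (2) to remove the advantage of duplicating columns. By (8), no cooperative mask with the same threshold and gain can retain more columns on average.

## 5 MASKS THAT ATTAIN THE BOUND

By Theorem 2, an improvement requires columns that cancel one another. We begin with an explicit mask of size $d=2N+1$.

**The two-pool mask.**

1. Draw $\omega\sim\mathrm{Beta}\big(1,\frac{2\tau}{1-\tau}\big)$, and then $J\sim\mathrm{Binomial}(N,\omega)$.
2. Retain a uniformly random set of $J+1$ of the first $N+1$ columns.
3. Independently, given $J$, retain a uniformly random set of $J$ of the last $N$ columns.

If each column of the first pool carries a rank-one matrix $Z$ and each column of the second carries $-Z$, the retained columns always sum to $Z$.

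**Theorem 3.** *Let $(n-1)\tau\le1$ and $N\ge n$, and put $\bar J=N\frac{1-\tau}{1+\tau}$. The two-pool mask retains each column with probability at least $\frac{1-\tau}{1+\tau}$. It is weakly $\tau$-thresholding, has $g_1=1$, and satisfies*
$$s_k\le\tau\Big(1+\frac{k-2}{\bar J+1}\Big),\qquad 2\le k\le n .$$

As $N\to\infty$, this meets (6). It also shows that a vanishing retain probability is not necessary for exact rank-one solutions in wide factorizations.

The two-pool mask is only guaranteed to threshold nearly rank-one data, and only for small $\tau$. The next theorem removes both limitations.

**Theorem 4.** *Fix $m\ge n\ge2$, $0<\tau<1$ and $\varepsilon>0$. For each item below there is a binary mask, with one retain probability common to all columns and with $g_1\ge1-\varepsilon$, that has the stated property for all $2\le k\le n$.*

*(a) It is weakly $\tau$-thresholding and $s_k\le\max\{\tau,(k-1)\tau^2\}+\varepsilon$.*

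*(b) It is $\tau$-thresholding and $s_k\le\tau+(k-2)\tau^2+\varepsilon$.*

*(c) It has $s_k\le(k-1)\tau^2+\varepsilon$. Every solution either has rank at most $\rho_\tau(X)$, or has rank two and $\sigma_2(A)\le\varepsilon\sigma_1(X)$.*

These masks define instances of (1) in which only the independence of $r$ has been given up. Part (a) shows that (6) is sharp, simultaneously for all $k$. Part (b) shows that thresholding at all ranks costs at most a further factor of two in $s_k$, and nothing at $k=2$.

Part (c) reveals a discontinuity. An exact zero forces $s_2\ge\tau$, but tolerating one arbitrarily small extra singular value allows $s_2\le\tau^2+\varepsilon$. The linear term in (6) is therefore invisible to any analysis that determines the solutions only up to a small error.

The proof of Theorem 4 has two steps. The first uses real-valued noise to imitate the penalty $w_{\mathrm{rank}A}\|A\|_F^2$, while controlling the rank exactly.

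**Proposition 1.** *Let $0=w_1<w_2<\dots<w_n$ and $\delta>0$. There is a Gaussian scheme of size $O(n^8)$, with rational means and $K\succ0$, such that $g_1=1$ and $s_k\le w_k+\delta$. For every $X\ne0$, with singular values $\sigma_i$, every minimizer has all $M_i\neq0$, and its solution $A$, of rank $k$, satisfies at least one of the following.*

*(i) $k\in\{1,2\}$, $\ \sigma_k\ge(\min\{1,w_2\}-\delta)\sigma_1$, and $\sigma_2(A)\le\delta\sigma_1$.*

*(ii) $k\ge2$, $\ \sigma_k^2\ge(w_k-w_{k-1}-\delta)\sigma_1^2$, and $\sigma_2^2+\dots+\sigma_k^2\ge(w_k-\delta)\sigma_1^2$.*

The second step replaces each real-valued column by two pools of binary ones. In view of the discontinuity above, it matters that this replacement is exact.

**Proposition 2.** *Let a scheme have rational means and positive definite covariance. Suppose that for $X\neq0$ every minimizer has all $M_i\ne0$. Then some binary mask with a common retain probability has, for every $X$, the same optimal value and the same solutions.*

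## 6 NUMERICAL COMPARISON

The table evaluates our formulas for the relative gain $g_k/g_1$; no training is involved. We take $m=n=100$ and $\tau=0.1$, which corresponds to the value $p=0.9$ used in [1]. The last two rows are limits as $\varepsilon\to0$.

| | $k=2$ | $k=10$ | $k=40$ | $k=100$ |
|---|---|---|---|---|
| Scheme of [1], the best cooperative one | 0.909 | 0.526 | 0.204 | 0.092 |
| Guarantee of Theorem 4(b) | 0.909 | 0.847 | 0.676 | 0.481 |
| Ceiling of Theorem 1, met by Theorem 4(a) | 0.909 | 0.909 | 0.719 | 0.503 |

## 7 CONCLUSIONS

Dropout cannot select the rank without shrinking the signal. At threshold $\tau$, the least possible shrinkage at rank $k$ has order $\tau+k\tau^2$, against $k\tau$ for the squared nuclear norm. The scheme of Cavazza et al. is optimal among all masks at rank two, and among cooperative masks at every rank.

Our results concern global minimizers and do not address the convergence of training. The masks of Theorem 4 come from compactness arguments, and we do not bound their size. For $k>2$, the optimal constant under full thresholding is determined only within a factor of two.

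## References

[1] J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino, R. Vidal. Dropout as a low-rank regularizer for matrix factorization. AISTATS, 2018. arXiv:1710.05092.

[2] P. Mianjy, R. Arora, R. Vidal. On the implicit bias of dropout. ICML, 2018.

[3] A. Pal, C. Lane, R. Vidal, B. Haeffele. On the regularization properties of structured dropout. CVPR, 2020.

[4] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. JMLR, 2014.

[5] P. Mianjy, R. Arora. On dropout and nuclear norm regularization. ICML, 2019.

[6] O. Rippel, M. Gelbart, R. Adams. Learning ordered representations with nested dropout. ICML, 2014.

[7] M. Liu. Precision complexity of algebraic computation: from border rank to quantization and dropout. arXiv:2612.21447, 2026.

[8] D. LeJeune, H. Javadi, R. Baraniuk. The flip side of the reweighted coin: duality of adaptive dropout and regularization. NeurIPS, 2021.

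[9] B. Khalfaoui, J. Boyd, J.-P. Vert. ASNI: adaptive structured noise injection for shallow and deep neural networks. arXiv:1909.09819, 2019.

[10] J. Fan, R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. JASA, 2001.

[11] J. Josse, S. Sardy. Adaptive shrinkage of singular values. Statistics and Computing, 2016.

[12] G. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

---

# SUPPLEMENTARY MATERIAL

Unmarked norms are Euclidean or Frobenius. For $f,f'\in\mathbb R^d$, write $\mu(f)=\mu^\top f$, $K(f,f')=f^\top Kf'$ and $K(f)=K(f,f)$, and let $ff'$ be the entrywise product.

The variable in (4) is a tuple $M=(M_i)$ of matrices of rank at most one. Let $M^{jl}\in\mathbb R^d$ collect their $(j,l)$ entries. Then
$$A_{jl}=\mu(M^{jl}),\qquad \mathbb E\|F\|^2=K(M):=\sum_{j,l}K(M^{jl}).$$
We extend $K$ to tuples of vectors in the same way.

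Minimizing the loss is equivalent to maximizing the *profit* $2\langle X,A\rangle-K(M)$, whose supremum at $X=I_k$ is $kg_k$. The problem is invariant under orthogonal changes of basis on either side. We write $X_1$ for a best rank-one approximation of $X$.

## A PROOFS OF THE LOWER BOUNDS

Since $K\succeq\mu\mu^\top$, the equation $Kh=\mu$ has a solution. By Cauchy–Schwarz, $\mu(f)^2\le\mu(h)K(f)$, with equality at $f=h$. The profit at $I_1$ is at most $2\mu(M^{11})-K(M^{11})\le\mu(h)$, and $M_i=h_iI_1$ attains this. Hence $g_1=\mu(h)$.

Suppose $A=\alpha yz^\top$ with unit vectors $y,z$. Applying the same inequality to $f_i=y^\top M_iz$ gives $K(M)\ge\alpha^2/g_1$. The profit is then at most $g_1\sigma_1(X)^2$, and $M_i=h_iX_1$ attains this value. For a weakly $\tau$-thresholding scheme, it follows that
$$\sigma_2(X)\le\tau\sigma_1(X)\quad\Longrightarrow\quad\text{the maximal profit is }g_1\sigma_1(X)^2. \tag{9}$$

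**Lemma 1.** *The coordinates of a weakly $\tau$-thresholding scheme can be rescaled so that the entries of $\pi=\mu/g_1$ sum to one and, for all $f$,*
$$K(f)\ \ge\ \frac{\mu(f)^2}{g_1}+\tau g_1|B(f,f)|,\qquad B(f,f'):=\pi(ff')-\pi(f)\pi(f'). \tag{10}$$
*If the scheme is cooperative, all $\pi_i$ can be taken positive.*

*Proof.* Let $X=e_1e_1^\top+\tau e_2e_2^\top$, and let $h$ be any solution of $Kh=\mu$. By (9), the tuple $M_i=h_ie_1e_1^\top$ is optimal. If $h_i=0$, replacing $M_i$ by $\epsilon e_2e_2^\top$ adds $2\tau\epsilon\mu_i-\epsilon^2K_{ii}$ to the profit, which is positive for a suitable $\epsilon$. Thus no $h_i$ vanishes.

Replace $\xi_i$ by $h_i\xi_i$. Now $K\mathbf 1=\mu$ and $\mu(\mathbf 1)=g_1$. In the cooperative case, the $h$ of Definition 2 makes the new means positive.

Take $M_i=(e_1+\epsilon f_ie_2)(e_1\pm\epsilon f_ie_2)^\top$. Its profit is
$$g_1+2\epsilon^2\big(\pm\tau\mu(f^2)-K(f)\big)-\epsilon^4K(f^2).$$
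By (9), letting $\epsilon\to0$ gives $K(f)\ge\tau|\mu(f^2)|$. Apply this to $\tilde f=f-\pi(f)\mathbf 1$. Since $K(\mathbf 1,\tilde f)=\mu(\tilde f)=0$, we have $K(f)=\mu(f)^2/g_1+K(\tilde f)$. Also $\mu(\tilde f^2)=g_1B(f,f)$, which gives (10). ∎

**Proof of Theorem 1.** Let $\tilde K=K-\mu\mu^\top/g_1\succeq0$. Applying (10) to $f+f'$ and $f-f'$ gives
$$\tilde K(f)+\tilde K(f')\ge2\tau g_1|B(f,f')|.$$
Take any tuple, in bases where $A$ is diagonal with decreasing nonnegative entries. Each $M_i$ has rank at most one, so $M^{11}M^{22}=M^{12}M^{21}$. Hence
$$B(M^{12},M^{21})-B(M^{11},M^{22})=\sigma_1(A)\sigma_2(A)/g_1^2 .$$
The values of $\tilde K$ on these four entries therefore sum to at least $2\tau\sigma_1(A)\sigma_2(A)/g_1$. Since $K(M)=\|A\|^2/g_1+\sum_{j,l}\tilde K(M^{jl})$, this proves (5).

*The linear term.* Put $s=\sigma_1(A)+\sigma_2(A)$. By (5), the profit at $I_2$ is at most
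$$2s-\frac{(1+\tau)s^2}{2g_1}\le\frac{2g_1}{1+\tau}.$$
So $g_2\le g_1/(1+\tau)$.

Now take any tuple and $X=I_k$. Restrict all the matrices to each of the $\binom k2$ principal $2\times2$ blocks with indices at most $k$. Each restriction has profit at most $2g_2$. Each of the first $k$ diagonal entries occurs in $k-1$ blocks. Every other entry occurs at most once and contributes nonpositively to the profit. Thus the original profit is at most $\binom k2\,2g_2/(k-1)=kg_2$. Hence $g_k\le g_2$ and $s_k\ge\tau$.

*The quadratic term.* For any tuple and $j\le k$, let $c_j=2A_{jj}-\sum_lK(M^{jl})$. The profit at $I_k$ is at most $\sum_{j\le k}c_j$.

Let $X$ be diagonal, with entry $1$ at an index where $c_j$ is largest, entry $\tau$ at the other indices $j\le k$, and zeros elsewhere. For $j\le k$, multiply row $j$ of every $M_i$ by $X_{jj}$, and set the other rows to zero. The profit of the new tuple at $X$ is
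$$\sum_{j\le k}X_{jj}^2c_j\ \ge\ \frac{1+(k-1)\tau^2}{k}\sum_{j\le k}c_j .$$
By (9) this is at most $g_1$. Hence $(1+(k-1)\tau^2)g_k\le g_1$. ∎

**Proof of Theorem 2.** Now $\pi$ is a probability vector, so $B(f,f)\ge0$. Summing (10) over the entries of $M$ gives
$$K(M)\ge\frac{1-\tau}{g_1}\|A\|^2+\tau g_1\sum_i\pi_i\|M_i\|^2 .$$
As $\|M_i\|_\star=\|M_i\|$, convexity gives $\|A\|_\star^2\le g_1^2\sum_i\pi_i\|M_i\|^2$. This proves (7).

Let $s$ be the sum of the $k$ largest singular values of $A$. By (7), the profit at $I_k$ is at most
$$2s-\Big(\frac{1-\tau}k+\tau\Big)\frac{s^2}{g_1}\le\frac{kg_1}{1+(k-1)\tau}.$$
Thus $s_k\ge(k-1)\tau$.

For a binary mask, $K_{ii}=\mu_i^2/\theta_i$ under any rescaling. Taking $f=e_i$ in (10) gives
$$\theta_i\le\frac{g_1\pi_i}{\tau+(1-\tau)\pi_i}.$$
The right side is concave in $\pi_i$, and the $\pi_i$ have average $1/d$. Jensen's inequality gives (8). ∎

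## B THE TWO-POOL MASK

We first record two facts, which are used again in Section D. Let $\wedge^2Z$ be the matrix of $2\times2$ minors of $Z$. Its singular values are the products $\sigma_j(Z)\sigma_l(Z)$ with $j<l$, so
$$\mathcal E(Z):=\|Z\|_\star^2-\|Z\|^2=2\|{\wedge^2}Z\|_\star .$$

First, let $Y_1,\dots,Y_N$ have rank at most one and average $Z$, with $N\ge2$. Their *spread* satisfies
$$\varsigma:=\frac1N\sum_j\|Y_j-Z\|^2=\frac1N\sum_j\|Y_j\|_\star^2-\|Z\|^2\ \ge\ \mathcal E(Z).$$
By the formula for sampling without replacement, the sum over a uniformly random subset of size $J$ has
$$\text{mean } JZ\qquad\text{and variance }\ \frac{J(N-J)}{N-1}\,\varsigma . \tag{11}$$

Second, if $q$ is a homogeneous quadratic map and $\Delta=Z-Z'$, expanding both sides shows that for every real $\gamma$,
$$q(Z+\gamma\Delta)=(1+\gamma)q(Z)-\gamma q(Z')+\gamma(1+\gamma)q(\Delta). \tag{12}$$

**Proof of Theorem 3.** The Beta law has $\mathbb E\omega=\frac{1-\tau}{1+\tau}$ and $\mathbb E\,\omega(1-\omega)=\tau\,\mathbb E\omega$. Therefore $\mathbb EJ=\bar J$, which gives the claim on retain probabilities. Using $\mathbb E[J(N-J)\mid\omega]=N(N-1)\omega(1-\omega)$ and $(1+\tau)\bar J=(1-\tau)N$, we also get
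$$\frac{\mathbb E\,J(N-J)}{N-1}=\tau\bar J,\qquad \frac{\mathbb E\,(J+1)(N-J)}{N}=\tau(\bar J+1),\qquad \mathrm{Var}\,J=\tau\bar J(\bar J+1).$$

Absorb the factors $1/\theta_i$ into the columns. Write the matrices of the first pool as $Y_j$ and those of the second as $-Y_j'$. Let $Z,Z'$ be the averages of the $Y_j$ and $Y'_j$, let $\varsigma,\varsigma'$ be their spreads, and put $\Delta=Z-Z'$. By (11), $\mathbb E[F\mid J]=Z+J\Delta$. Hence $A=Z+\bar J\Delta$ and
$$\mathbb E\|F-A\|^2=\tau\big[(\bar J+1)\varsigma+\bar J\varsigma'+\bar J(\bar J+1)\|\Delta\|^2\big]. \tag{13}$$

Choose bases in which $A$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_n\ge0$. Define
$$q(Y)=2\sum_{2\le l\le n}(Y_{11}Y_{ll}-Y_{1l}Y_{l1})-2\sum_{2\le j<l\le n}(Y_{jj}Y_{ll}-Y_{jl}Y_{lj}).$$
These minors lie in distinct rows and columns of $\wedge^2Y$, so $|q(Y)|\le\mathcal E(Y)$. The diagonal entries of $Y$ contribute
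$$\sum_jY_{jj}^2-\Big(Y_{11}-\sum_{j\ge2}Y_{jj}\Big)^2$$
to $q(Y)$, and $2|Y_{jl}Y_{lj}|\le Y_{jl}^2+Y_{lj}^2$. So $q(Y)\le\|Y\|^2$ as well. By (12), the right side of (13) is at least $\tau q(A)$.

Put $T=\sum_{j\ge2}\lambda_j$, so that $q(A)=\|A\|^2-(\lambda_1-T)^2$. Then
$$\mathbb E\|F\|^2\ \ge\ \|A\|^2+\tau q(A)=(\lambda_1+\tau T)^2+(1+\tau)\Big(\sum_{j\ge2}\lambda_j^2-\tau T^2\Big).$$
The last bracket is nonnegative by Cauchy–Schwarz, because $(n-1)\tau\le1$.

If $\sigma_2(X)\le\tau\sigma_1(X)$, von Neumann's trace inequality gives $\langle X,A\rangle\le\sigma_1(X)(\lambda_1+\tau T)$. The profit is therefore at most $\sigma_1(X)^2$. The choice $Y_j=Y'_j=X_1$ attains this value with $F\equiv X_1$. So the mask is weakly $\tau$-thresholding and $g_1=1$.

Finally, take $N+1$ unit vectors $y_j\in\mathbb R^k$ such that the average of $y_jy_j^\top$ is $1/k$ times the identity. Such a unit-norm tight frame exists because $N+1\ge k$. Put $Y_j=\frac{ck}{\bar J+1}y_jy_j^\top$, padded with zeros, and $Y_j'=0$. Then $A=cI_k$, and (13) equals $c^2kw$ with
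$$w=\tau\,\frac{\bar J+k-1}{\bar J+1}.$$
The choice $c=1/(1+w)$ gives $g_k\ge1/(1+w)$, that is, $s_k\le w$. ∎

## C PROOF OF PROPOSITION 1

We may assume $\delta<\min_k(w_k-w_{k-1})$ and, by homogeneity, $\|X\|=1$.

### C.1 The scheme

Use variables $x=(x_2,\dots,x_n)$ with $x_k\in\mathbb R^k$. Let $\mathcal P$ be the space of polynomials in $x$ of degree at most four, and let $d=\dim\mathcal P=O(n^8)$. For $f\in\mathcal P$, let $t_k(f)$ be the sum of the coefficients of $x_{k,1}^2,\dots,x_{k,k}^2$. Put
$$t=t_2+\dots+t_n,\qquad\mu(f)=f(0)+t(f).$$

Choose a set $G$ of $d$ rational points with no zero coordinate, such that any $d$ of the $d+1$ functionals given by $\mu$ and the evaluations on $G$ are linearly independent. This is possible because evaluations span the dual of $\mathcal P$ and $\mu\neq0$, so each required determinant is a nonzero polynomial in the points.

Restriction to $G$ identifies $\mathcal P$ with $\mathbb R^d$, and $\mu(f)=\sum_{x\in G}\mu_xf(x)$ with nonzero rational $\mu_x$. We index the columns by $G$ and write their matrices as $M(x)$.

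Let $W\subset\mathcal P$ consist of the polynomials $c+q_2(x_2)+\dots+q_n(x_n)$, where $c$ is a constant and each $q_k$ is a quadratic form. For $f,f'\in W$, the entrywise product on $G$ is the polynomial product. Reading off its constant and quadratic terms gives
$$\mu(ff')=\mu(f)\mu(f')-t(f)t(f'). \tag{14}$$

For parameters $\eta,L>0$, define
$$K_0(f)=\mu(f)^2+\sum_{k=2}^n(w_k-w_{k-1})\big(t_k(f)+\dots+t_n(f)\big)^2+\eta\sum_{x\in G}\big(f(x)-f(0)\big)^2,$$
$$K_L(f)=K_0(f)+L\,\mathrm{dist}(f,W)^2 .$$
The form $K_0$ is positive definite and $K_0\succeq\mu\mu^\top$. Our scheme is the Gaussian with mean $\mu$ and second moment $K_L$. We will fix $\eta$ first and then take $L$ large.

Minimizers exist by coercivity. They have nonnegative profit, so $K_L(M)\le2\|A\|\le2K_L(M)^{1/2}$, and hence $K_L(M)\le4$. A constant tuple fits any rank-one $X$ with zero loss, so $g_1=1$.

### C.2 The limit problem

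Call a tuple *admissible* if all its entries $M^{jl}$ lie in $W$ and $\mathrm{rank}\,M(x)\le1$ on $G$. The profit of such a tuple does not depend on $L$.

**Lemma 2.** *An admissible tuple either has $\mathrm{rank}\,A\le1$, or has the form $M(x)=(Px_k)(Qx_k)^\top$ for some $k\ge2$, $P\in\mathbb R^{m\times k}$ and $Q\in\mathbb R^{n\times k}$.*

*Proof.* Assume $M\neq0$. The $2\times2$ minors of $M$ lie in $\mathcal P$ and vanish on $G$, so they vanish identically. Divide a nonzero column of $M$ by the greatest common divisor of its entries, and call the result $u$. By unique factorization, every column is a polynomial multiple of $u$. So $M=uv^\top$ with $\deg u+\deg v\le2$.

If $u$ or $v$ is constant, then $\mathrm{rank}\,A\le1$. Otherwise both are affine. Write $u=\sum_{k=1}^nP_kx_k$ and $v=\sum_{k=1}^nQ_kx_k$, where $x_1=1$. Polynomials in $W$ have no linear terms and no terms that mix two blocks. Therefore
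$$(P_kx_k)(Q_lx_l)^\top+(P_lx_l)(Q_kx_k)^\top=0\qquad(k\ne l).$$

If $P_k\ne0=Q_k$, this forces $v=0$. Similarly, $Q_k\neq0=P_k$ forces $u=0$. So $P_k$ and $Q_k$ are nonzero for the same indices, which we call active.

Suppose $k\neq l$ are active. The identity shows that $P_kx_k$ and $P_lx_l$ are parallel for generic, independently chosen $x_k$ and $x_l$. Hence $P_k$ and $P_l$ have the same one-dimensional range. With two or more active indices, $u$ therefore stays on a fixed line and $\mathrm{rank}\,A\le1$. With a single active index we obtain the second form. ∎

**Lemma 3.** *For small enough $\eta$, we have $s_k\le w_k+\delta$ for every $L$. Moreover, for every $X$ of norm one, each admissible tuple of maximal profit is of one of two types.*

*(I) It is constant, equal to a best rank-one approximation of $X$.*

*(II) It is $(Px_k)(Qx_k)^\top$, where $P$ and $Q$ have rank $k\ge2$, and the inequalities in (ii) hold with $\delta/2$ in place of $\delta$.*

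*Proof.* Put $S_k=\sigma_1^2+\dots+\sigma_k^2$ and $\Gamma=\sum_{x\in G}\|x\|^4$. Let $\psi=\max_kS_k/(1+w_k)$, so that $\psi\ge\sigma_1^2\ge1/n$.

A tuple $(Px_k)(Qx_k)^\top$ has $A=PQ^\top$ and profit
$$2\langle X,A\rangle-(1+w_k)\|A\|^2-\eta\sum_{x\in G}\|M(x)\|^2. \tag{15}$$
Choose $P$ and $Q$ of operator norm at most one so that $(1+w_k)A$ is the rank-$k$ truncation of $X$. The profit is then at least $S_k/(1+w_k)-\Gamma\eta$. In particular $g_k\ge1/(1+w_k)-\Gamma\eta$, which gives the bound on $s_k$ for small $\eta$. The constant tuple $X_1$ has profit $\sigma_1^2$, so the maximal admissible profit is at least $\psi-\Gamma\eta$. We further require $n(1+w_n)\Gamma\eta\le\delta/2$.

If a maximizer has $\mathrm{rank}\,A\le1$, its profit is at most
$$\sigma_1^2-\eta\sum_{x\in G}\|M(x)-M(0)\|^2 .$$
Comparison with the constant tuple $X_1$ shows that it is of type (I).

Otherwise Lemma 2 applies. Let $\rho=\mathrm{rank}\,A\le k$. By (15), the profit is at most $S_\rho/(1+w_k)$, so
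$$S_\rho\ge(1+w_k)\psi-\tfrac\delta2\sigma_1^2 .$$
Since $S_{k-1}\le(1+w_{k-1})\psi$, it follows that
$$S_\rho-S_{k-1}\ge\big(w_k-w_{k-1}-\tfrac\delta2\big)\sigma_1^2>0 .$$
Thus $\rho=k$, and the last two displays give the inequalities of type (II). ∎

### C.3 Exact rank at finite $L$

Fix $\eta$ as in Lemma 3. Suppose that the remaining claims of Proposition 1 fail along a sequence $L\to\infty$, for data $X$ and minimizers $M$ that depend on $L$. We suppress this dependence, mark limits with a star, and pass to subsequences freely.

Since $K_L(M)\le4$, we may assume $X\to X^*$ and $M\to M^*$, with $M^*$ admissible. We have $K_L\succeq K_0$, and the two forms agree on admissible tuples. So $M^*$ has maximal admissible profit at $X^*$.

By Lemma 3, $M^*(x)=u^*(x)v^*(x)^\top$, with the following factors.

- In type (I), $u^*$ and $v^*$ are constant vectors of squared norm $\sigma_1^*$.
- In type (II), $u^*=Px_k$ and $v^*=Qx_k$.

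In both cases the factors are nonzero on $G$, because the points of $G$ have no zero coordinate. So eventually all $M(x)\neq0$, and we can write $M(x)=u(x)v(x)^\top$ with $u\to u^*$ and $v\to v^*$.

**Simultaneous diagonalization.** Multiplying all $M(x)$ on the left, or on the right, by a fixed matrix preserves feasibility. Differentiating at the identity gives
$$\mathbb EFF^\top=XA^\top,\qquad\mathbb EF^\top F=X^\top A. \tag{16}$$
Work in singular bases of $X$, with $\sigma_i=0$ for $i>n$. By (16), the rows and columns of $F$ with $\sigma_i=0$ vanish almost surely, and so do those of $A$. On the remaining square block, the symmetry of both matrices in (16) gives
$$\sigma_iA_{li}=\sigma_lA_{il},\qquad\sigma_iA_{il}=\sigma_lA_{li}.$$
Hence this block of $A$ is symmetric and commutes with $\mathrm{diag}(\sigma_i)$. We can therefore choose singular vectors $y_i,z_i$ of $X$ such that $A=\sum_i\lambda_iy_iz_i^\top$.

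**Normalization.** We may assume that $\mathcal I=\{i:\lambda_i\ne0\}$ does not depend on $L$. Note that $\mathrm{rank}\,A=|\mathcal I|$. For $i\in\mathcal I$, (16) gives
$$\mathbb E\|F^\top y_i\|^2=\mathbb E\|Fz_i\|^2=\sigma_i\lambda_i,$$
and this is at least $\lambda_i^2>0$ by Jensen's inequality. Define functions on $G$ by
$$\alpha_i(x)=\frac{y_i^\top u(x)}{\sqrt{\sigma_i\lambda_i}},\qquad\beta_i(x)=\frac{z_i^\top v(x)}{\sqrt{\sigma_i\lambda_i}} .$$
Then $K_L(\alpha_iv)=K_L(\beta_iu)=1$, and the matrix $[\mu(\alpha_i\beta_l)]_{i,l\in\mathcal I}$ equals $\mathrm{diag}(1/\sigma_i)$.

We have $K_L\succeq K_0\succ0$, and $u(x)$ and $v(x)$ stay away from zero. So $\alpha_i$ and $\beta_i$ are bounded, even if $\lambda_i\to0$. Passing to the limit, we find $\sigma_i^*>0$ for $i\in\mathcal I$, and
$$[\mu(\alpha_i^*\beta_l^*)]_{i,l\in\mathcal I}=\mathrm{diag}(1/\sigma_i^*),\qquad K_0(\alpha_i^*v^*)\le1,\qquad K_0(\beta_i^*u^*)\le1. \tag{17}$$
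In particular, the $\alpha_i^*$ are linearly independent. Since $L\to\infty$, all coordinates of $\alpha_i^*v^*$ and $\beta_i^*u^*$ lie in $W$.

**Type (II).** Apply a left inverse of $Q$ to $\alpha_i^*v^*$. This shows that $\alpha_i^*x_{k,1}$ and $\alpha_i^*x_{k,2}$ agree on $G$ with polynomials $f_1,f_2\in W$. The identity $f_1x_{k,2}=f_2x_{k,1}$ holds on $G$ and has degree at most three, so it holds everywhere.

Thus $x_{k,1}$ divides $f_1$. By the definition of $W$, the quotient is a linear form in $x_k$, and it agrees with $\alpha_i^*$ on $G$. These forms make up a space of dimension $k$, so $|\mathcal I|\le k$.

As $A\to PQ^\top$, which has rank $k$, we conclude that $\mathrm{rank}\,A=k$ for large $L$. By Lemma 3 and continuity, (ii) holds for large $L$.

**Type (I).** Here $u^*$ and $v^*$ are constant. So $\alpha_i^*,\beta_i^*\in W$, and $K_0$ is at most $1/\sigma_1^*$ on each of them. The bilinear form (14) has rank at most two, so (17) gives $|\mathcal I|\le2$.

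Let $w=\min\{1,w_2\}$. Then $K_0(f)\ge w\,(\mu(f)^2+t(f)^2)$. By (14) and Cauchy–Schwarz,
$$\frac1{\sigma_i^*}=\mu(\alpha_i^*\beta_i^*)\le\frac{\sqrt{K_0(\alpha_i^*)K_0(\beta_i^*)}}{w}\le\frac1{w\sigma_1^*}\qquad(i\in\mathcal I).$$
Since $A$ tends to a rank-one matrix, $\mathcal I$ is nonempty and $\sigma_2(A)\to0$. The largest index in $\mathcal I$ is at least $|\mathcal I|$, so $\sigma^*_{|\mathcal I|}\ge w\sigma_1^*$. Hence (i) holds for large $L$.

Both types contradict the choice of the sequence, which proves Proposition 1. ∎

## D PROOF OF PROPOSITION 2

The case $X=0$ is trivial, so again let $\|X\|=1$. For a tuple $M$ of *arbitrary* matrices, put
$$\mathcal L(M)=\mathbb E\Big\|X-\sum_i\xi_iM_i\Big\|^2,\qquad\mathcal L_\Lambda(M)=\mathcal L(M)+\Lambda\sum_i\mathcal E(M_i).$$

**Step 1: the penalty is exact.** We claim that, for some $\Lambda$ and all $X$ of norm one, the minimizers of $\mathcal L_\Lambda$ are precisely those of (4). It suffices to show that they have $\mathrm{rank}\,M_i\le1$ for all $i$.

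Suppose this fails along a sequence $\Lambda\to\infty$. The minimizers satisfy $\mathcal L_\Lambda(M)\le\mathcal L_\Lambda(0)=1$, so they are bounded. Along a subsequence, they converge to a minimizer of (4) for the limiting $X$. By hypothesis, all $\sigma_1(M_i)$ then eventually exceed some $c_0>0$.

Replace each $M_i$ by a best rank-one approximation, at distance $\epsilon_i$. This changes $\mathcal L$ by at most $c_1\sum_i\epsilon_i$, with $c_1$ independent of $\Lambda$. It removes a penalty of at least $2\Lambda c_0\sum_i\epsilon_i$. For large $\Lambda$, optimality forces all $\epsilon_i=0$, a contradiction. Fix $\Lambda$ as claimed.

**Step 2: a discrete law with the same moments.** The loss depends only on $(\mu,K)$. The moment pairs of finitely supported laws on $\mathbb Q^d$ form a convex set, whose closure contains the open set $\mathcal O=\{(\mu',K'):K'\succ\mu'\mu'^\top\}$. A convex set contains the interior of its closure, so every pair in $\mathcal O$ is realized by such a law.

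Fix a finitely supported law on $\mathbb Q^d$ such that all the points $Ke_i/\mu_i$ are interior to the convex hull of its support. Since $(\mu,K)\in\mathcal O$, we can mix a small multiple of this law with another finitely supported rational law to obtain exactly the moments $(\mu,K)$. Let $\xi$ have the resulting law.

An interior point of the convex hull of a finite set is a convex combination of that set with strictly positive weights. So there are positive functions $\phi_i$ on the support of $\xi$ with
$$\mathbb E\phi_i(\xi)=1,\qquad\mathbb E[\phi_i(\xi)\,\xi]=Ke_i/\mu_i. \tag{18}$$
Fix positive integers $H$ and $T$ such that $\kappa=H\xi$ is integer-valued and $T\phi_i(\xi)>|\kappa_i|+1$ always.

**Step 3: the mask.** Let $D\ge1$ be an integer and let $R>0$; both are chosen below. Given $\xi$, draw independent bounded integers $b_i\ge|\kappa_i|+1$ with mean $T\phi_i(\xi)$ and variance at least $R$. A two-point law on $|\kappa_i|+1$ and a sufficiently large integer achieves this. Put
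$$J_i=\kappa_i+Db_i,\qquad J_i'=\kappa_i+(D+1)b_i .$$
These integers are bounded, are at least $D$, and have rational means. Choose $\theta>0$ such that $N_i=\mathbb EJ_i/\theta$ and $N_i'=\mathbb EJ_i'/\theta$ are integers, and such that $N_i\ge2J_i$ and $N_i'\ge2J_i'$ always.

For each $i$, create two pools of $N_i$ and $N_i'$ columns. Given $(\xi,b)$, retain independent uniformly random subsets of sizes $J_i$ and $J_i'$. Every column is retained with probability exactly $\theta$.

**Step 4: the loss of the mask.** Absorb $1/\theta$ into the columns, and write the matrices in the two pools as $\frac{D+1}HY_{ij}$ and $-\frac DHY'_{ij}$. Let $Z_i$ and $Z'_i$ be the averages over $j$ of $Y_{ij}$ and $Y'_{ij}$, and let $\Delta_i=Z_i-Z_i'$. Define
$$c=\frac{D(D+1)}H,\qquad\gamma_i=D+\frac{cT}{\mu_i},\qquad M_i=Z_i+\gamma_i\Delta_i,\qquad\zeta_i=b_i-\frac{T\xi_i}{\mu_i}.$$
By (11), the output $F$ of the binary mask satisfies
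$$\mathbb E[F\mid\xi,b]=\sum_i\big(\xi_i(Z_i+D\Delta_i)+c\,b_i\Delta_i\big)=\sum_i\xi_iM_i+c\sum_i\zeta_i\Delta_i .$$

By (18), $\mathbb E\zeta_i=0$ and $\mathbb E\zeta_i\xi=0$. Hence $\mathbb EF=\sum_i\mu_iM_i$, and the last sum is orthogonal in $L^2$ to $X-\sum_i\xi_iM_i$. Conditional independence of the $b_i$ gives
$$\mathbb E\Big\|\sum_i\zeta_i\Delta_i\Big\|^2\ge R\sum_i\|\Delta_i\|^2 .$$
In every pool, the factor $J(N-J)/(N-1)$ in (11) is at least $D/2$. Therefore
$$\mathbb E\|X-F\|^2\ \ge\ \mathcal L(M)+\sum_i\Big(c^2R\|\Delta_i\|^2+\frac{D^3}{2H^2}\big(\mathcal E(Z_i)+\mathcal E(Z_i')\big)\Big). \tag{19}$$

Apply (12) to $q=\wedge^2$, and use $\mathcal E(\Delta)\le n\|\Delta\|^2$. This gives
$$\mathcal E(M_i)\le(1+|\gamma_i|)\big(\mathcal E(Z_i)+\mathcal E(Z_i')\big)+n|\gamma_i(1+\gamma_i)|\,\|\Delta_i\|^2 .$$
Since $\gamma_i=O(D^2)$, we can choose $D$ so that $D^3/(2H^2)\ge\Lambda(1+|\gamma_i|)$ for all $i$. Then choose $R$ so that $c^2R\ge\Lambda n|\gamma_i(1+\gamma_i)|$ for all $i$. With these choices, (19) yields
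$$\mathbb E\|X-F\|^2\ge\mathcal L_\Lambda(M).$$

Conversely, let $M$ be any tuple of matrices of rank at most one. The choice $Y_{ij}=Y'_{ij}=M_i$ gives $F=\sum_i\xi_iM_i$ identically.

By Step 1, the two problems thus have the same optimal value, and every solution of the given scheme is a solution of the mask. Also, every minimizer for the mask produces a minimizer $M$ of $\mathcal L_\Lambda$, and hence of (4), with the same mean output. So the sets of solutions coincide. ∎

## E PROOF OF THEOREM 4

Choose $0<\delta<\min\{1-\tau,\ \varepsilon/(2n)\}$. Apply Proposition 1 with $w_k=\bar w_k+2(k-1)\delta$ for $k\ge2$, where
$$\bar w_k=\begin{cases}\max\{\tau,(k-1)\tau^2\}&\text{in case (a)},\\ \tau+(k-2)\tau^2&\text{in case (b)},\\ (k-1)\tau^2&\text{in case (c)}.\end{cases}$$
In each case the $w_k$ increase strictly, and $s_k\le w_k+\delta\le\bar w_k+\varepsilon$. Let $X\neq0$, and let $k$ be the rank of a solution.

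*(a)* Suppose $\sigma_2\le\tau\sigma_1$. Alternative (ii) is impossible, because $w_k-\delta>(k-1)\tau^2$. Alternative (i) with $k=2$ is impossible, because $\min\{1,w_2\}-\delta>\tau$. So $k=1$.

*(b)* We have $w_k-w_{k-1}-\delta>\tau^2$ for $k\ge2$, and $\min\{1,w_2\}-\delta>\tau$. Either alternative gives $\sigma_k>\tau\sigma_1$, that is, $k\le\rho_\tau(X)$.

*(c)* Alternative (ii) gives $k\le\rho_\tau(X)$, as in (b). Alternative (i) gives either $k=1$, or $k=2$ and $\sigma_2(A)\le\varepsilon\sigma_1$.

Finally, keep $\mu$ and replace $K$ by $(1+\varepsilon)K$. The covariance becomes positive definite. All minimizers and all gains are divided by $1+\varepsilon$, so the properties above are preserved and $g_1\ge1-\varepsilon$. Proposition 2 now gives the required binary mask. ∎
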